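\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Local Steps Can Make Age-Aware Over-the-Air Federated Learning Diverge: An Order-Sharp Stability Threshold in the Many-Antenna Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much local training age-aware edge-blind over-the-air federated learning (FL) can tolerate. Clients take $\tau$ gradient steps with learning rate $\eta$, and the parameter server (PS) uses AgeTop-$k$ to collect the $k$ oldest of $r$ candidate coordinates out of $d$. We consider exact gradients, $L$-smooth strongly convex losses with a common minimizer, and $r=d=nk$ for an integer $n\ge2$. Given enough antennas, random selection then converges for every $\tau$ and every $\eta\le1/L$. We show that age-based selection can diverge, and we find the order of its stability threshold. (i) With identical clients and enough antennas, AgeTop-$k$ converges linearly if $\eta\tau L\le c/\sqrt{\ln n}$, whatever the condition number. (ii) For all large $n$ and every $\tau\ge2$, there is a loss with condition number at most $2$ and $\eta\tau L=C/\sqrt{\ln n}$ on which identical clients, from a suitable initial model, diverge exponentially over the ideal (infinite-antenna) channel. Here $c$ and $C$ are absolute constants. (iii) For every $n\ge2$, $k\ge4$ and large $\tau$, two equal groups of clients can make the expected error grow exponentially at a constant value of $\eta\tau L$, over the fading channel with any sufficiently large array. Hence, the bounded-gradient assumption in the existing analysis cannot be removed over its stated range of learning rates.
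\end{abstract}

\section{Introduction}

In federated learning (FL) \cite{fedavg}, clients run several gradient steps on their own data before reporting to a parameter server (PS). Over-the-air (OTA) aggregation lets them report simultaneously, and a multi-antenna PS can recover the average report even when the clients have no channel knowledge \cite{blind}. Since subcarriers are scarce, only some coordinates are sent in each round. These can be drawn at random from the large ones, as in rTop-$k$ \cite{rtopk}, or chosen by age \cite{ragek,du,fairk}. Local steps and age-based selection both save communication, so it is natural to combine them.

The work closest to ours is that of Elshazly and Arafa \cite{source}, who combine $\tau$ local steps, edge-blind aggregation and the AgeTop-$k$ rule of \cite{du}. For $\mu$-strongly convex losses, they bound the error for all learning rates $\eta\le\min\{1,1/(\mu\tau)\}$. Their experiments favor AgeTop-$k$ over rTop-$k$ when the channel is good. Their bound assumes that the gradients stay bounded along the run, which under strong convexity already excludes divergence. The analysis in \cite{du} also assumes bounded gradients, and treats one local step. Neither work determines whether the iteration is stable.

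Selection by age is a cyclic coordinate update. With one local step it is block gradient descent, which is stable because the loss decreases \cite{beck,sunhong}. With several steps, the local update need not be the gradient of any function. Charles and Rush \cite{charles} showed this, and used it to exhibit periodic FL dynamics for nonconvex losses. For strongly convex losses the local map is a contraction, so full updates and random coordinate updates both converge \cite{combettes}. For cyclic updates of such maps, the fixed-step guarantee of Chow, Wu and Yin \cite[Theorem~3.6]{chow} damps each update by a factor $O(1/n)$, where $n$ is the number of blocks. They report that no damping was needed in their experiments, and AgeTop-$k$ uses none. Cyclic schemes are known to fail for other operators, such as those of multi-block ADMM \cite{admm}. We know of no such example for a map generated by gradient descent on a strongly convex loss.

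In this paper, we construct such examples and prove a matching convergence result. We assume exact gradients and $L$-smooth strongly convex losses with a common minimizer. For identical clients, an ideal channel, $\tau\ge2$ and a large number $n=d/k$ of blocks, all of them candidates, the worst-case stability threshold is
\[
\eta\tau L=\Theta\big(1/\sqrt{\ln n}\big).
\]
Thus no fixed bound on $\eta\tau L$, however small, is safe at all compression ratios. The same order holds for all $n\ge2$ if $k\ge4$ and an even number of clients may have different losses, with a fixed and sufficiently large bound on the condition number. The example that covers small $n$ also diverges with a large finite array. In all our examples, rTop-$k$ converges linearly given enough antennas.

\section{System Model}

We use the system of \cite{source} with equal dataset sizes, full-batch gradients and a constant learning rate. We first describe local training, and then selection and transmission.

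\subsection{Federated Learning Model}

There are $M$ clients with losses $F_m:\R^d\to\R$. The global loss $F=\frac1M\sum_mF_m$ has minimizer $\theta^\star$ and minimum $F^\star$. One local step of client $m$ is the map
\[
\Phi_m(\theta)\triangleq\theta-\eta\nabla F_m(\theta).
\]
In round $t$, the client receives $\theta(t)$ and computes $\Delta\theta_m(t)=\Phi_m^\tau(\theta(t))-\theta(t)$. We write $\T\triangleq\frac1M\sum_m\Phi_m^\tau$.

\subsection{Age-Aware Over-the-Air Communication Model}

For each coordinate, the PS stores the last update it received and the age of that update. The $r$ coordinates with the largest stored magnitudes are the candidates. AgeTop-$k$ selects the $k$ oldest candidates, while rTop-$k$ selects a uniformly random $k$-subset of them.

Throughout, $k$ is even and $r=nk$ for an integer $n\ge2$. Ages start at zero, and ties go to the lower index. If $r<d$, the buffer starts at zero outside $[r]$, as it does under zero initialization. The candidate set is then always $[r]$. AgeTop-$k$ visits its $n$ consecutive blocks of size $k$ in turn, and we call one such pass a \emph{sweep}. The coordinate projections onto the blocks are $S_0,\dots,S_{n-1}$.

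Let $S(t)$ be the projection onto the coordinates selected in round $t$. The global model evolves as
\begin{equation}\label{eq:update}
\theta(t+1)=\theta(t)+S(t)\big(\T(\theta(t))-\theta(t)\big)+\xi(t),
\end{equation}
where the channel error $\xi(t)$ is supported on the selected coordinates.

The error arises as follows. Each client packs its $k$ entries into $k/2$ complex symbols and scales them by $\alpha_t=\sqrt{\bar P}/\max_m\norm{S(t)\Delta\theta_m(t)}$. If all these entries vanish, we set $\xi(t)=0$. The gains are $\mathcal{CN}(0,\sigma_h^2)$, independent across clients, rounds and the $N$ antennas, and the noise is independent $\mathcal{CN}(0,\sigma_z^2)$. On one subcarrier and antenna, let $X$ be the sum of the gains and $Y$ the received signal. The PS averages $X^*Y/(\alpha_tM\sigma_h^2)$ over the antennas, which is an unbiased estimate of the mean symbol. Since $(X,Y)$ is circular Gaussian, $\operatorname{Var}(X^*Y)=\E|X|^2\,\E|Y|^2$. Summing over subcarriers gives, conditionally on the past and on $S(t)$ (cf.\ \cite{blind,source}),
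\begin{equation}\label{eq:channel}
\E\,\xi(t)=0,\qquad
\E\norm{\xi(t)}^2\le\frac{\nu}{N}\max_m\norm{S(t)\Delta\theta_m(t)}^2,\qquad
\nu\triangleq1+\frac{k\sigma_z^2}{2\bar PM\sigma_h^2}.
\end{equation}
The \emph{ideal channel}, written $N=\infty$, has $\xi(t)=0$.

\section{Convergence Analysis}

In this section, we show that AgeTop-$k$ converges when $\eta\tau L$ is small compared with $1/\sqrt{\ln n}$.

\subsection{Preliminaries}

\noindent\textbf{Assumption 1:} Each $F_m$ is $L$-smooth and $\mu$-strongly convex, and $\eta\le1/L$.

\smallskip
\noindent\textbf{Assumption 2:} Every $F_m$ is minimized at $\theta^\star$. This is the case $\Gamma=0$ of \cite{source}.

\smallskip
\noindent\textbf{Definition:} Let $h\triangleq\eta\tau L$ and $\lambda\triangleq\lceil\log_2n\rceil$. Let $B\ge1$ be a constant such that
\[
\frac1M\sum_m\norm{\nabla F_m(\theta)}^2\le B^2\norm{\nabla F(\theta)}^2\qquad\text{for all }\theta.
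\]
Identical clients allow $B=1$. One may always take $B=\sqrt{L/\mu}$, because the left side is at most $2L(F(\theta)-F^\star)$.

\smallskip
Under these assumptions, each $\Phi_m$ is $(1-\eta\mu)$-Lipschitz and fixes $\theta^\star$. In particular, $\norm{\Delta\theta_m(t)}\le2\norm{\theta(t)-\theta^\star}$. We record two consequences.

The first is the standard bound for random selection (cf.\ \cite{combettes}). Suppose that $\theta(0)-\theta^\star$ is supported on $[r]$, which is automatic if $r=d$. Under rTop-$k$, each candidate is overwritten with probability $1/n$. Hence \eqref{eq:update} and \eqref{eq:channel} give
\begin{equation}\label{eq:random}
\E\norm{\theta(t+1)-\theta^\star}^2\le
\Big(1-\frac{1-(1-\eta\mu)^{2\tau}}{n}+\frac{4\nu}{N}\Big)\E\norm{\theta(t)-\theta^\star}^2 .
\end{equation}
So rTop-$k$ converges linearly for every $\tau$ once $N$ is large.

The second compares AgeTop-$k$ with its ideal-channel trajectory $\theta^\infty(t)$ from the same initial model. For $N\ge\nu$,
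\begin{equation}\label{eq:perturb}
\E\norm{\theta(t)-\theta^\infty(t)}^2\le6^t\,\frac{\nu}{N}\,\norm{\theta(0)-\theta^\star}^2 .
\end{equation}
Indeed, an ideal round is $\sqrt2$-Lipschitz and fixes $\theta^\star$, so $\E\norm{\theta(t)-\theta^\star}^2\le6^t\norm{\theta(0)-\theta^\star}^2$. In round $t$, the left side of \eqref{eq:perturb} is at most doubled and then increased by at most $4\cdot6^t(\nu/N)\norm{\theta(0)-\theta^\star}^2$. Induction gives \eqref{eq:perturb}.

We also need an estimate for Stieltjes sums in the manner of Young \cite{young}. Its proof is the classical dyadic splitting of Rademacher and Menshov.

\begin{lemma}\label{lem:dyadic}
Suppose each of the sequences $x_0,\dots,x_n$ and $y_0,\dots,y_n$ has pairwise orthogonal increments. Let $p,v:\R^d\to\R^d$ have Lipschitz constants $L_p,L_v$. Then
\begin{equation}\label{eq:young}
\Big|\sum_{t=0}^{n-1}\ip{p(x_t)-p(x_0)}{v(y_{t+1})-v(y_t)}\Big|
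\le\lambda L_pL_v\norm{x_n-x_0}\,\norm{y_n-y_0}.
\end{equation}
In particular, if $r=d$, then
\begin{equation}\label{eq:trunc}
\Big\lVert\sum_{t=0}^{n-1}S_tp(x_t)-p(x_0)\Big\rVert\le\lambda L_p\norm{x_n-x_0}.
\end{equation}
\end{lemma}

\begin{proof}
Let $I(i,l)=\sum_{t=i}^{l-1}\ip{p(x_t)-p(x_i)}{v(y_{t+1})-v(y_t)}$ and $W(i,l)=L_pL_v\norm{x_l-x_i}\norm{y_l-y_i}$. For $i<j<l$,
\[
I(i,l)=I(i,j)+I(j,l)+\ip{p(x_j)-p(x_i)}{v(y_l)-v(y_j)}.
\]
By orthogonality, the last term is at most $W(i,l)$ in absolute value. Orthogonality and Cauchy--Schwarz also give $W(i,j)+W(j,l)\le W(i,l)$. Since $I(i,i+1)=0$, splitting at the midpoint shows by induction on $b$ that $|I(i,l)|\le b\,W(i,l)$ whenever $l-i\le2^b$. This proves \eqref{eq:young}. For \eqref{eq:trunc}, let $v$ be the identity and $y_t=\sum_{i<t}S_iw$, and maximize over unit vectors $w$.
\end{proof}

\subsection{Convergence Rate}

\begin{theorem}\label{thm:upper}
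Let $r=d$ and let Assumptions 1--2 hold. Put $H=1+h\lambda$, and suppose that
\begin{equation}\label{eq:condition}
BhH\le\tfrac15,
\end{equation}
which holds if $\eta\tau L\le1/(6B\sqrt\lambda)$. Suppose also that $N\ge9M\nu B^2H^2$, or that the clients are identical and $N\ge\nu$. The value $N=\infty$ is allowed. Then, after $\ell$ sweeps of AgeTop-$k$,
\[
\E[F(\theta(\ell n))]-F^\star\le\frac54\Big(1-\frac{\mu\eta\tau}{3H^2}\Big)^{\ell}\big(F(\theta(0))-F^\star\big).
\]
\end{theorem}

\begin{proof}
Subtract constants so that $F_m(\theta^\star)=0$, and put $a=\eta\tau$. Our potential is the loss averaged along the local trajectories,
\[
V\triangleq\frac1{M\tau}\sum_{m=1}^M\sum_{j=0}^{\tau-1}F_m\circ\Phi_m^j .
\]
Convexity and $\norm{\nabla F_m}^2\le2LF_m$ give $F_m\circ\Phi_m\ge(1-2\eta L)F_m$, and smoothness gives $F_m\circ\Phi_m\le F_m$. Since $h\le1/5$,
\begin{equation}\label{eq:VF}
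\tfrac45F\le(1-h)F\le V\le F.
\end{equation}
Define
\[
p_{m,j}=\nabla F_m\circ\Phi_m^j,\qquad
v_{m,j}=\Phi_m^j-I=-\eta\sum_{i<j}p_{m,i},\qquad
g_m=\frac1\tau\sum_{j<\tau}p_{m,j},\qquad g=\frac1M\sum_mg_m .
\]
Then $\Delta\theta_m(t)=-a\,g_m(\theta(t))$. As $\Phi_m$ is nonexpansive, $p_{m,j}$ is $L$-Lipschitz and $\norm{p_{m,j}}\le\norm{\nabla F_m}$ pointwise. Thus $v_{m,j}$ is $j\eta L$-Lipschitz and $\norm{v_{m,j}}\le j\eta\norm{\nabla F_m}$. The mean of $j\eta L$ over $j<\tau$ is at most $h/2$, so
\begin{equation}\label{eq:gF}
\norm{g-\nabla F}\le\tfrac12hB\norm{\nabla F}\le\tfrac1{10}\norm{\nabla F}.
\end{equation}

Let $x_0,\dots,x_n$ be the iterates of one sweep, and condition on $x_0$. The increments $x_{t+1}-x_t=-aS_tg(x_t)+\xi_t$ are pairwise orthogonal. Put
\[
\delta=\norm{x_n-x_0},\qquad D^2=\E\,\delta^2,\qquad U^2=a^2\,\E\sum_t\norm{S_tg(x_t)}^2 .
\]
By \eqref{eq:channel}, these moments are finite and $D^2=U^2+\E\sum_t\norm{\xi_t}^2$. Applying \eqref{eq:trunc} to $g$ and using \eqref{eq:gF}, we get
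\begin{equation}\label{eq:gradD}
\tfrac9{10}\,a\norm{\nabla F(x_0)}\le U+h\lambda D\le HD.
\end{equation}

Next, we show that $U^2\ge D^2/2$. For identical clients and $N\ge\nu$, this is immediate from \eqref{eq:channel}. Otherwise, bound the maximum in \eqref{eq:channel} by a sum and apply \eqref{eq:trunc} to each $g_m$. Minkowski's inequality and \eqref{eq:gradD} then give
\[
\E\sum_t\norm{\xi_t}^2\le\frac{M\nu}{N}\big(aB\norm{\nabla F(x_0)}+h\lambda D\big)^2
\le\frac{M\nu}{N}\Big(\frac{19}{9}BH\Big)^2D^2\le\frac{D^2}{2}.
\]

Finally, fix $m,j$ and drop these subscripts from $p$ and $v$. Smoothness of $F_m$ and nonexpansiveness of $\Phi_m^j$ give
\[
F_m(\Phi_m^jx_{t+1})-F_m(\Phi_m^jx_t)\le
\ip{p(x_t)}{x_{t+1}-x_t}+\ip{p(x_t)}{v(x_{t+1})-v(x_t)}+\frac L2\norm{x_{t+1}-x_t}^2 .
\]
By \eqref{eq:young} with $y_t=x_t$, the middle terms sum to at most
\[
\ip{p(x_0)}{v(x_n)-v(x_0)}+\lambda L\,(j\eta L)\,\delta^2
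\le j\eta L\big(\norm{\nabla F_m(x_0)}\,\delta+\lambda L\delta^2\big).
\]
Sum over $t$, average over $m$ and $j$, and take expectations. Using \eqref{eq:condition} and \eqref{eq:gradD},
\begin{align*}
\E V(x_n)-V(x_0)
&\le-\frac{U^2}{a}+\frac{LH}{2}D^2+\frac{hB}{2}\norm{\nabla F(x_0)}D\\
&\le-\frac{D^2}{a}\Big(\frac12-\frac{hH}{2}-\frac{5BhH}{9}\Big)\le-\frac{D^2}{4a}.
\end{align*}
By \eqref{eq:gradD} and $\norm{\nabla F}^2\ge2\mu F\ge2\mu V$, we have $D^2\ge1.62\,\mu a^2V(x_0)/H^2$. Therefore $\E V(x_n)\le(1-\mu a/(3H^2))V(x_0)$. Iterating and using \eqref{eq:VF} completes the proof.
\end{proof}

\noindent\textbf{Remark 1:} The logarithm in \eqref{eq:trunc} is familiar from triangular truncation of matrices \cite{kp,sunhong}. It suggests the condition $h\lambda\ll1$, under which a sweep is close to one full update. Theorem~\ref{thm:upper} allows $h\lambda$ to be large, because the potential $V$ absorbs the first-order terms and leaves only $h^2\lambda$. We next show that this remaining term can cause divergence.

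\section{Divergence Results and Discussion}

In this section, we give two constructions. Both satisfy Assumptions 1--2 and $\eta\le1/(\mu\tau)$. Both have $\theta^\star=0$ and $\theta(0)$ supported on $[r]$, so the rTop-$k$ guarantee \eqref{eq:random} applies to them.

\subsection{Divergence at the Threshold}

\begin{theorem}\label{thm:lower}
There are absolute constants $C,c_0,n_0>0$ with the following property. Let $n\ge n_0$, $d\ge r=nk$, $\tau\ge2$ and $\eta>0$, and define $L$ by
\[
\eta\tau L=C/\sqrt{\ln n}.
\]
There are an $L$-smooth, $(L/2)$-strongly convex loss $F$ and a model $\theta(0)\ne\theta^\star$ such that, if every client has loss $F$ and the channel is ideal, AgeTop-$k$ satisfies
\[
F(\theta(\ell n))-F^\star=e^{c_0\ell/\sqrt{\ln n}}\big(F(\theta(0))-F^\star\big)\qquad\text{for all }\ell\ge0 .
\]
\end{theorem}

The model will be a growing sawtooth whose jump sits at the oldest block. Two noncommuting Hessians met during local training produce a Hilbert transform with a coefficient of order $h^2$. At the jump, this transform is larger than the jump by a factor of order $\ln n$. The Hilbert kernel is also the classical extremal example for triangular truncation \cite{kp}. As in the heavy-ball cycles of \cite{goujaud}, symmetry reduces the verification to one round.

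\begin{proof}
We may assume that $n$ is odd. For even $n$, we run the construction on the first $n-1$ blocks with the same $\varepsilon$ as below, and none of the estimates changes.

Take two coordinates from each block, and collect them in vectors $u,v\in\R^n$ indexed by $0,\dots,n-1$. All other coordinates start at zero and enter $F$ through a separate quadratic of curvature $3L/4$, so they stay at zero. In this proof we use the inner product $\ip{u}{u'}=\frac1n\sum_iu_iu_i'$. Write
\[
u=R\mathbf1+\tilde u,\qquad v=c\mathbf1+\tilde v,\qquad\tilde u,\tilde v\perp\mathbf1 .
\]
Let $K$ be the discrete Hilbert transform, which multiplies the Fourier mode $(e^{2\pi\ii lj/n})_j$ by $-\ii\operatorname{sgn}l$ for $|l|\le(n-1)/2$. It is real and skew-symmetric, it commutes with cyclic shifts, and $K^2=-I$ on $\mathbf1^\perp$.

\emph{Step 1: The loss.} Fix a smooth function $\chi$ that equals $1$ on $[0,4]$ and $0$ on $[5,\infty)$. For parameters $(\alpha,\beta)\in[0,1]\times[-1,1]$, and for $s\in\R$ and $p,p'\in\mathbf1^\perp$, let
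\[
\Psi(s,p,p')=\chi\big(s^2+\norm p^2+\norm{p'}^2\big)\big[-\ip{p'}{p}+(\alpha s+\beta)\ip{p'}{Kp}\big].
\]
Its derivatives up to order two are bounded by an absolute constant. For $0<\varepsilon\le1$, define
\[
\varphi(u,v)=-\varepsilon Rc+\varepsilon\,(\varepsilon R)^2\,
\Psi\Big(\frac{c}{\varepsilon R},\frac{\tilde u}{\varepsilon R},\frac{\tilde v}{\varepsilon R}\Big),
\]
where the second term is zero for $R\le0$.

The function $(\varrho,y)\mapsto\varrho^2\Psi(y/\varrho)$, extended by zero to $\varrho\le0$, vanishes outside the cone $\norm y\le\sqrt5\varrho$. It is therefore smooth away from the origin. Its second derivatives are combinations of $\Psi$, $\nabla\Psi$ and $\nabla^2\Psi$ with coefficients polynomial in $y/\varrho$, so they are bounded. Thus $\varphi$ is positively $2$-homogeneous, and $\nabla\varphi$ is $C_1\varepsilon$-Lipschitz for an absolute constant $C_1$. Set
\[
A=8(3C_1+2),\qquad\varepsilon=\sqrt{\pi A/\ln n},\qquad h=4C_1\varepsilon,\qquad q=1-\frac{3h}{4\tau}.
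\]
This fixes $C=4C_1\sqrt{\pi A}$. For large $n$ we have $\varepsilon,h<1$. With $x=(u,v)$, let
\[
F(x)=\frac{n}{\eta\tau}\Big(\frac{3h}{8}\norm x^2+q\,\varphi(x)\Big).
\]
The factor $n$ converts gradients in our inner product to Euclidean gradients. Hence $F$ is $L$-smooth and $(L/2)$-strongly convex with $\eta\tau L=h$, and it is minimized at $0$. A local step is $q(I-\nabla\varphi/\tau)$, so homogeneity gives
\[
\T=q^\tau(I-\nabla\varphi/\tau)^\tau,\qquad q^\tau=1-3C_1\varepsilon+O(\varepsilon^2).
\]
All asymptotic terms in this proof refer to $n\to\infty$ and are uniform in $\tau$, $\alpha$ and $\beta$.

\emph{Step 2: The initial model.} Let $\rho=e^{\varepsilon/n}$. Take $v=0$ and $u_i=u_0\rho^i$, with $u_0$ chosen so that $R=1$. Put $w=u-\mathbf1$. For large $n$, every entry of $w$ is at most $1.1\varepsilon$ in absolute value.

The Fourier coefficient of $u$ at frequency $\omega_l=2\pi l/n$ is $u_0(e^\varepsilon-1)/(n(\rho e^{-\ii\omega_l}-1))$. Pairing $l$ with $-l$ gives
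\begin{align*}
(Kw)_0&=\frac{u_0(e^\varepsilon-1)}{n}\sum_{l=1}^{(n-1)/2}
\frac{2\rho\sin\omega_l}{(\rho-1)^2+4\rho\sin^2(\omega_l/2)}\\
&=(1+o(1))\frac{\varepsilon}{n}\sum_{l=1}^{(n-1)/2}\cot\frac{\pi l}{n}
=(1+o(1))\frac{\varepsilon\ln n}{\pi}.
\end{align*}
Here we used $\rho-1=O(\varepsilon/n)$ and $\sin(\omega_l/2)\ge2/n$. Consequently,
\begin{equation}\label{eq:hilbert}
\varepsilon\,(Kw)_0=A+o(1).
\end{equation}

\emph{Step 3: The local trajectory.} Iterate $I-\nabla\varphi/\tau$ from this model. Let a complex number $z$ act on $\mathbf1^\perp$ as $(\operatorname{Re}z)I+(\operatorname{Im}z)K$. While the argument of $\chi$ is below $4$, the $j$th iterate has $\tilde u=z_jw$ and $\tilde v=y_jw$ for complex numbers $z_j,y_j$. Put
\[
s_j=\frac{c_j}{\varepsilon R_j},\qquad b_j=\alpha s_j+\beta,\qquad m_j=\ip{y_jw}{Kz_jw}.
\]
Differentiating $\varphi$ gives
\begin{align*}
R_{j+1}&=R_j+\frac\varepsilon\tau\Big(c_j+\frac{\alpha s_jm_j}{R_j}\Big),&
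z_{j+1}&=z_j+\frac\varepsilon\tau(1+\ii b_j)y_j,\\
c_{j+1}&=c_j+\frac1\tau\Big(\varepsilon R_j-\frac{\alpha m_j}{R_j}\Big),&
y_{j+1}&=y_j+\frac\varepsilon\tau(1-\ii b_j)z_j,
\end{align*}
starting from $R_0=z_0=1$ and $c_0=y_0=0$.

Suppose that at all steps before some $j\le\tau$ the argument of $\chi$ is below $4$, $R\in[1/2,2]$ and $|z|\le2$. Summing the increments yields, in this order,
\[
y_j=O(\varepsilon),\quad z_j=1+O(\varepsilon^2),\quad m_j=O(\varepsilon^3),\quad
R_j=1+O(\varepsilon^2),\quad c_j=\varepsilon j/\tau+O(\varepsilon^3).
\]
The argument of $\chi$ at step $j$ is then at most $1+1.1^2+o(1)<4$. By induction, these estimates hold for all $j\le\tau$, and $b_j=\alpha j/\tau+\beta+O(\varepsilon^2)$. Substituting back,
\[
y_j=\frac\varepsilon\tau\sum_{l<j}(1-\ii b_l)+O(\varepsilon^3),\qquad
z_\tau=1+\frac{\varepsilon^2}{\tau^2}\sum_{l<j<\tau}(1+\ii b_j)(1-\ii b_l)+O(\varepsilon^4).
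\]
Since $\sum_{0\le l<j<\tau}(j-l)=(\tau^3-\tau)/6$, we obtain
\begin{equation}\label{eq:imag}
\operatorname{Im}z_\tau=\alpha\varepsilon^2\frac{\tau^2-1}{6\tau^2}+O(\varepsilon^4),\qquad
\operatorname{Im}y_\tau=-\varepsilon\Big(\alpha\frac{\tau-1}{2\tau}+\beta\Big)+O(\varepsilon^3).
\end{equation}

\emph{Step 4: Closing the orbit.} In round $0$, the PS replaces $(u_0,v_0)$ by
\begin{align*}
u_0^+&=q^\tau\big[R_\tau+(\operatorname{Re}z_\tau)w_0+(\operatorname{Im}z_\tau)(Kw)_0\big],\\
v_0^+&=q^\tau\big[c_\tau+(\operatorname{Re}y_\tau)w_0+(\operatorname{Im}y_\tau)(Kw)_0\big].
\end{align*}
By \eqref{eq:hilbert} and \eqref{eq:imag},
\[
\frac{u_0^+-e^\varepsilon u_0}{\varepsilon}=\alpha A\frac{\tau^2-1}{6\tau^2}-3C_1-1+o(1),\qquad
v_0^+=-A\Big(\alpha\frac{\tau-1}{2\tau}+\beta\Big)+o(1).
\]
For $\tau\ge2$ we have $(\tau^2-1)/(6\tau^2)\ge1/8$. So, for large $n$, the first quantity is negative on $\alpha=0$ and positive on $\alpha=1$. The second is positive on $\beta=-1$ and negative on $\beta=1$. Both are continuous in $(\alpha,\beta)$. The Poincar\'e--Miranda theorem \cite{kulpa} states that two continuous functions on a rectangle, each having opposite signs on its own pair of opposite sides, have a common zero. Fix $(\alpha,\beta)$ at such a zero.

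Round $0$ now keeps $v=0$ and changes $u$ to $u_0(\rho^n,\rho,\dots,\rho^{n-1})$. This is $\rho$ times the cyclic shift of $u$. The map $\T$ is positively homogeneous and commutes with the shift, and the selected block also shifts by one. Hence every round shifts the model and multiplies it by $\rho$. It follows that $\theta(\ell n)=e^{\varepsilon\ell}\theta(0)$, which proves the theorem with $c_0=2\sqrt{\pi A}$.
\end{proof}

\noindent\textbf{Remark 2:} By \eqref{eq:perturb}, a sufficiently large finite array reproduces this growth over any fixed horizon. The growth also does not rely on an unbalanced buffer. For odd $n$, rotate each block so that its $u$-direction is the constant vector. After the first sweep, the $r$ stored magnitudes are then within a factor $e^\varepsilon$ of one another, so the ratio in \cite[Assumption~5]{source} is close to $1$.

\subsection{Divergence with Two Blocks and Finitely Many Antennas}

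Theorem~\ref{thm:lower} needs many blocks and follows a single orbit. With longer local training, two blocks suffice, and the divergence withstands both channel noise and changes in the initial model.

\begin{theorem}\label{thm:two}
There are absolute constants $\kappa_0,h_0,\tau_0$ and $\rho_0>1$ with the following property. Let $n\ge2$, $d\ge r=nk$, $\tau\ge\tau_0$ and $\eta>0$. Suppose that
\begin{enumerate}
\item[(a)] $M$ is even and $k\ge4$; or
\item[(b)] $d-r\ge4$.
\end{enumerate}
Then there are losses satisfying Assumptions 1--2 with $L/\mu=\kappa_0$, $\eta\tau L=h_0$ and $\theta^\star=0$, a cone $\mathcal K$ with nonempty interior in $\R^{[r]}$, and a number $N_0=N_0(n,\nu)$, such that AgeTop-$k$ satisfies
\[
\E\norm{\theta(2\ell n)}^2\ge\tfrac13\rho_0^{\,\ell}\,\norm{\theta(0)}^2
\]
for all $\theta(0)\in\mathcal K$, $N_0\le N\le\infty$ and $\ell\ge0$. In case (a), the clients form two equal groups with one loss each. In case (b), they are identical.
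\end{theorem}

We first show that local training can imitate a sequence of projections onto nested cones. Nested convex sets are also the building blocks of the counterexamples in \cite{bolte}. We write $P_C$ for the Euclidean projection onto $C$.

\begin{lemma}\label{lem:proj}
Let $C_1\supseteq\dots\supseteq C_J$ be closed convex cones in a Euclidean space, and let $\epsilon>0$. There is a strongly convex, positively $2$-homogeneous function $f$ with Lipschitz gradient and minimizer $0$ such that, for all sufficiently large $\tau$ and all $x$,
\[
\norm{(I-\nabla f/\tau)^\tau x-P_{C_J}\cdots P_{C_1}x}\le\epsilon\norm x .
\]
\end{lemma}

\begin{proof}
Put $C_{J+1}=\{0\}$. For $A\ge2$, let
\[
f_A(x)=\frac12\sum_{j=1}^{J+1}A^{-2j}\operatorname{dist}(x,C_j)^2,\qquad
\nabla f_A(x)=\sum_{j=1}^{J+1}A^{-2j}(x-P_{C_j}x).
\]
Let $y_0=x$ and $y_j=P_{C_j}y_{j-1}$. Run the gradient flow of $f_A$ from $x$ in $J$ phases, with phase $j$ lasting $A^{2j+1}$. In phase $j$, compare the flow with
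\[
\gamma(t)=y_j+e^{-A^{-2j}t}(y_{j-1}-y_j).
\]
This curve lies in $C_i$ for every $i<j$, projects onto $C_j$ at $y_j$, and has norm at most $\norm x$. Hence
\[
\norm{\dot\gamma+\nabla f_A(\gamma)}\le\sum_{i>j}A^{-2i}\norm x\le2A^{-2j-2}\norm x .
\]
Since $\nabla f_A$ is monotone, the distance between the flow and $\gamma$ grows by at most $2\norm x/A$ during the phase. Also, $\gamma$ ends within $e^{-A}\norm x$ of $y_j$. At the total time $t_A$, the flow is therefore within $J(2/A+e^{-A})\norm x$ of $y_J$.

Choose $A$ to make this at most $\epsilon\norm x/2$, and let $f=t_Af_A$. The map $(I-\nabla f/\tau)^\tau$ is Euler's method for the time-one flow of $f$, and it converges to that flow uniformly on the unit sphere. Homogeneity extends the estimate to all $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We build a four-state oscillation whose phase reveals which block is selected next. Local training then raises a coordinate of that block and lowers one of the other block. Only the increase reaches the PS.

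\emph{Step 1: Four points.} Take coordinate vectors $a_0,w_0$ in block $0$ and $a_1,w_1$ in block $1$. Put $e=(a_0+a_1)/\sqrt2$, $p=(a_0-a_1)/\sqrt2$ and $W=\operatorname{span}(w_0,w_1,p)$. Let $Z$ be spanned by four more coordinate vectors. In case (a), take two from each of blocks $0$ and $1$. In case (b), take them outside $[r]$. Write $Z=W'\oplus\R c$ orthogonally, where $c$ is a unit vector and $z\mapsto z'$ is a linear isometry from $W$ to $W'$.

In the basis $(w_0,w_1,p)$, let
\begin{align*}
x_0&=(1,1,-\tfrac1{12}),&x_1&=(-1,1,\tfrac1{12}),&x_2&=(-1,-1,-\tfrac1{12}),&x_3&=(1,-1,\tfrac1{12}),\\
z_0&=(-1,0,\tfrac14),&z_1&=(0,-1,-\tfrac14),&z_2&=(1,0,\tfrac14),&z_3&=(0,1,-\tfrac14).
\end{align*}
The $x_i$ have equal norms, as do the $z_i$. For cyclically adjacent indices, $\norm{x_i-x_l}^2>4$ and $\norm{z_i-z_l}^2=9/4$. For opposite indices, these values are $8$ and $4$. Hence
\begin{equation}\label{eq:contract}
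\ip{x_i}{x_i-x_l}\ge\tfrac{16}9\ip{z_i}{z_i-z_l}>0\qquad(i\ne l).
\end{equation}

\emph{Step 2: Nested polytopes.} We move each $x_i$ to $z_i$ through the extra dimensions by many small turns. This adapts the lifting of contractions in \cite{bezdek} and the rotation by projections in \cite{hundal}. Let $\gamma=(3/4)^{1/20}$, and note that $\gamma<0.986<\cos(\pi/20)$. For $0\le j\le20$, put $\psi_j=\pi j/20$ and
\begin{align*}
U_j=(A_j,B_j,D_j)&=\tfrac43\gamma^j\big(\max\{\cos\psi_j,0\},\ \sin\psi_j,\ \max\{-\cos\psi_j,0\}\big),\\
q_i(j)&=\tfrac34A_jx_i+B_jz_i'+D_jz_i+\Lambda j\,c,
\end{align*}
where $\Lambda$ is a large constant. Then $q_i(0)=x_i$ and $q_i(20)=z_i+20\Lambda c$.

Consecutive $U_j$ make an angle $\pi/20$, so $\ip{U_{j-1}-U_j}{U_j}>0$. The $A_j$ are nonnegative and nonincreasing. For each $j\ge1$, either $A_{j-1}=A_j=0$ or $D_{j-1}=D_j=0$. With \eqref{eq:contract}, this gives, for $l\ne i$,
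\[
\ip{q_i(j-1)-q_i(j)}{q_i(j)-q_l(j)}\ge\ip{U_{j-1}-U_j}{U_j}\,\ip{z_i}{z_i-z_l}>0 .
\]
For $j'>j$ and any $l$, we also have
\[
\ip{q_i(j-1)-q_i(j)}{q_i(j)-q_l(j')}=\Lambda^2(j'-j)+O(1)>0
\]
once $\Lambda$ is large.

Let $Q_j$ be the convex hull of all $q_l(j')$ with $j'\ge j$. These polytopes are nested, and the two inequalities show that $P_{Q_j}q_i(j-1)=q_i(j)$. They are strict, so $P_{Q_1}$ is constant near each $x_i$. Hence there is $\delta\in(0,1/12]$ such that
\begin{equation}\label{eq:poly}
P_{Q_{20}}\cdots P_{Q_1}y=z_i+20\Lambda c\qquad\text{if }y\in W\oplus Z,\ \norm{y-x_i}\le2\delta .
\end{equation}

\emph{Step 3: The losses.} Let $E=\R e\oplus W\oplus Z$, which is spanned by eight coordinate vectors. For large $R$, let $C_j\subset E$ be the cone generated by $Re+Q_j$. Then
\[
C_j-Re=\{be+(1+b/R)y:\ b\ge-R,\ y\in Q_j\}.
\]
On bounded sets, this set and the cylinder $\R e+Q_j$ are within $O(1/R)$ of each other. Adding the variational inequalities for the two projections shows that they differ by $O(R^{-1/2})$ on bounded sets. Apply Lemma~\ref{lem:proj} to these cones with $\epsilon=R^{-2}$, obtaining $f$ and a bound $\tau_0$. By \eqref{eq:poly}, as $R\to\infty$,
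\begin{equation}\label{eq:local}
(I-\nabla f/\tau)^\tau\big((R+b)e+y\big)=(R+b)e+z_i+20\Lambda c+o(1),
\end{equation}
uniformly over $|b|\le1$, $\norm{y-x_i}\le2\delta$ and $\tau\ge\tau_0$.

Let $h_0$ be a smoothness constant of $f$ and $\mu_0\le1$ a strong convexity constant. Put $\kappa_0=h_0/\mu_0$, and increase $\tau_0$ so that $\tau_0\ge h_0$. Split $\theta=\theta_E+\theta_\perp$ along $E$ and $E^\perp$, and define
\[
F_+(\theta)=\frac1{\eta\tau}\Big(f(\theta_E)+\frac{\mu_0}2\norm{\theta_\perp}^2\Big).
\]
In case (b), every client has loss $F_+$, and the coordinates of $Z$ are never selected. In case (a), half of the clients have $F_+$, and the rest have $F_+$ composed with the reflection that negates $Z$. The term $20\Lambda c$ in \eqref{eq:local} then cancels in the average. In both cases, an ideal round overwrites the selected coordinates of $E$ by those of $(R+b)e+z_i+o(1)$. It never increases $\norm{\theta_\perp}$.

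\emph{Step 4: An invariant cone.} Let $\mathcal K$ consist of the positive multiples of the vectors
\[
\theta=Re+y+\theta_\perp\in\R^{[r]}\qquad\text{with }y\in W\oplus Z,\quad\norm{y-x_0}\le\delta,\quad\norm{\theta_\perp}\le R.
\]
Follow such a vector through two ideal sweeps. Only the four rounds that select block $0$ or $1$ change $\theta_E$. Number them $i=0,1,2,3$, and let $\omega=\ip yp$. Ignoring the $o(1)$ term, round $i$ acts as
\[
(b,\omega)\mapsto
\begin{cases}
\big(b+\tfrac12(\tfrac14-\omega),\ \tfrac12(\omega+\tfrac14)\big),&i\text{ even},\\[2pt]
\big(b+\tfrac12(\tfrac14+\omega),\ \tfrac12(\omega-\tfrac14)\big),&i\text{ odd}.
\end{cases}
\]
It also sets the selected $w$-coordinate to its value in $x_{i+1}$, where $x_4=x_0$, and sets any selected coordinates of $Z$ to zero.

Thus $x_i$ is sent to $x_{i+1}$. The deviation along $p$ is halved, and the other deviations in the selected block are erased. Moreover, $b$ increases by an amount within $\delta/2$ of $1/6$. So \eqref{eq:local} applies in all four rounds. Restoring the $o(1)$ terms, after two sweeps we have
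\[
\tfrac12-o(1)\le b\le\tfrac56+o(1),\qquad\norm{y-x_0}\le\tfrac{\delta}{16}+o(1),\qquad\norm{\theta_\perp}\le R.
\]
Rescaling by $R/(R+b)$ moves $y$ by only $O(1/R)$. We can therefore fix a large $R$ and a small $\zeta>0$ with the following property: every point of $\R^{[r]}$ within $\zeta$ of the ideal two-sweep image lies in $\mathcal K$ and has $e$-coordinate at least $R+1/4$. We may also assume that $\norm\theta^2\le3\ip\theta e^2$ on $\mathcal K$. These choices do not depend on $n$, $k$ or $d$, so all the constants are absolute.

\emph{Step 5: Channel noise.} Let $\rho_0=1+1/(4R)$ and $N\ge\nu$. Start from any point of $\mathcal K$. By homogeneity, \eqref{eq:perturb} and Markov's inequality, two noisy sweeps return to $\mathcal K$ and multiply $\ip\theta e$ by at least $\rho_0$, except with probability at most
\[
\frac{3R^2\,6^{2n}\nu}{\zeta^2N}.
\]
Choose $N_0$ so that this is at most $1-1/\rho_0$ for $N\ge N_0$. Then $\ell$ consecutive pairs of sweeps all succeed with probability at least $\rho_0^{-\ell}$. Consequently,
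\[
\E\norm{\theta(2\ell n)}^2\ge\rho_0^{-\ell}\rho_0^{2\ell}\ip{\theta(0)}{e}^2\ge\tfrac13\rho_0^{\,\ell}\norm{\theta(0)}^2 .\qedhere
\]
\end{proof}

\subsection{Discussion}

Together, the three theorems determine the order of the threshold.

\begin{corollary}\label{cor:threshold}
Let $r=d=nk$, $\tau\ge2$ and $\eta L\le1$, and let the channel be ideal. Consider all instances whose losses have a common minimizer and are $L'$-smooth and $(L'/\kappa)$-strongly convex for some $L'\le L$. There are absolute constants $c,C'>0$ such that the following hold.
\begin{enumerate}
\item[(i)] Restrict to identical clients, and let $\kappa\ge2$ and $n\ge n_0$. If $\eta\tau L\le c/\sqrt{\ln n}$, then AgeTop-$k$ converges on every instance from every initial model. If $\eta\tau L\ge C'/\sqrt{\ln n}$, then it diverges exponentially for some instance and initial model.
\item[(ii)] Allow different clients, and let $M$ be even, $k\ge4$ and $\kappa\ge\max\{2,\kappa_0\}$. Then the same holds for every $n\ge2$, with $c/\sqrt\kappa$ in place of $c$.
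\end{enumerate}
\end{corollary}

\begin{proof}
Since $\lambda\le3\ln n$, Theorem~\ref{thm:upper} gives convergence with $c=1/11$. For $n\ge n_0$ and $C'\ge C$, Theorem~\ref{thm:lower} gives divergence. For $n<n_0$, take $C'\ge\tau_0\sqrt{\ln n_0}$. Then $\tau\ge\eta\tau L\ge\tau_0\ge h_0$, and Theorem~\ref{thm:two}(a) applies.
\end{proof}

\noindent\textbf{Remark 3:} For $\eta\le1$, both examples use learning rates allowed by \cite[Theorem~1]{source}. They do not contradict that theorem, because its gradient bound holds for them only over a finite horizon and grows exponentially with that horizon. They show that this bound cannot be deduced from smoothness, strong convexity and the stated learning rates, even with $\Gamma=0$ and no gradient noise. They also show that the advantage of AgeTop-$k$ over rTop-$k$ observed on good channels does not hold for all smooth strongly convex losses.

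\smallskip
\noindent\textbf{Remark 4:} Both local steps and non-quadratic losses are needed. Let $r=d$, let the channel be ideal and let Assumption 1 hold. If $\tau=1$, or if all losses are quadratic, then $I-\T$ is the gradient of a $1$-smooth strongly convex function (cf.\ \cite{charles}). AgeTop-$k$ is then cyclic block gradient descent on that function, and it converges \cite{beck}.

\section{Conclusion}

This paper showed that combining local training with age-based selection can make FL diverge on smooth strongly convex losses where random selection converges. For identical clients, exact gradients, an ideal channel, $\tau\ge2$ and $r=d$ with $d/k$ a large integer, the worst-case threshold for $\eta\tau L$ has order $1/\sqrt{\ln(d/k)}$. With longer local training, two groups of clients and $k\ge4$, divergence already occurs with two blocks and a large finite array.

The constants in both constructions are large and were not optimized, so the examples do not predict failure in the experiments of \cite{source}. Open questions include the leading constant of the threshold, its dependence on the condition number when clients differ, and whether divergence at the scale $1/\sqrt{\ln n}$ persists indefinitely with a fixed finite array.

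\end{document}
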